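# SHARP BOUNDS ON THE NUMBER OF INNER ITERATIONS FOR CLUSTERED HERMITIAN EIGENVALUE PROBLEMS WITH PRECONDITIONING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many matrix-vector products are needed by a preconditioned eigensolver that must work for every arrangement of the eigenvalues in a cluster. The matrix $A$ is Hermitian positive definite, its $p$ smallest eigenvalues are separated from the others, and a rough starting block and a spectrally equivalent preconditioner are given. Costs are worst-case costs, minimized over all adaptive randomized algorithms, as the accuracy $\varepsilon$ tends to zero with $p$ fixed. The unit is the conjugate gradient bound for solving one correction equation to accuracy $\varepsilon$. It is shown that $q\le p$ eigenpairs with residual $\varepsilon$ in the $A^{-1}$-norm cost asymptotically exactly $(p+q)/2$ units. A single eigenvalue costs $p/2$ units, and the projection of a given vector onto the invariant subspace of the cluster costs $p$ units. In contrast, an unspecified unit vector within $\varepsilon$ of that subspace costs between $\sqrt p/4$ and $\sqrt p$ units. The last upper bound is obtained by inverse iteration with a tuned preconditioner.

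**Key words.** Eigenvalue clusters, inner-outer iteration, tuned preconditioner, Jacobi–Davidson method, lower bounds.

**AMS subject classifications.** 65F15, 65F10, 65F08, 68Q17

## 1. Introduction

Suppose that the $q$ smallest eigenvalues of a large matrix $A$ are wanted, and that they belong to a cluster of $p\ge q$ eigenvalues. Inverse subspace iteration carries $p$ vectors, of which $p-q$ serve only as guards. Its linear systems are solved by a preconditioned inner iteration, and the work is measured by the total number of products with $A$.

Robbé, Sadkane and Spence [19] proved that a rank-$p$ "tuning" of the preconditioner keeps the number of inner iterations per outer step bounded. For a given matrix, accuracy $\varepsilon$ then costs $O(p\log(1/\varepsilon))$ products. They also suggested that a tuned Jacobi–Davidson method with subspace expansion would be very efficient. This raises the question of how much remains to be gained, by tuning or by any other device.

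Our first aim is to answer this question for Hermitian positive definite matrices. Let $\kappa$ bound the condition number of the preconditioned correction equation, and put

$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad L=\log\frac1\varepsilon,\qquad U=\frac{L}{\log(1/\rho)}. \tag{1.1}$$

Thus $U$ is the usual estimate for one solve by preconditioned conjugate gradients (PCG). For the problems described in Section 2, we show that the smallest possible worst-case number of products for $q$ eigenpairs is

$$\Big(\frac{p+q}{2}+o(1)\Big)U\qquad(\varepsilon\to0,\ p\text{ fixed}). \tag{1.2}$$

Each wanted vector costs one solve, and each other member of the cluster costs half a solve. The lower bound holds for all algorithms, whether or not they use blocks.

Our second aim is to find the cost of merely reaching the invariant subspace. With exact solves, inverse iteration on a single vector approaches this subspace at a rate independent of $p$. With a preconditioner this is impossible. We show that a unit vector within $\varepsilon$ of the subspace costs between $\sqrt p/4$ and $\sqrt p$ solves, whereas the projection of a prescribed vector costs $p$ solves.

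Inexact inverse iteration is analysed in [9]. Tuning goes back to Freitag and Spence [7], and is studied further in [8, 6]. Inner tolerances for methods with subspace expansion are discussed in [11]. Knyazev [12] proposed PCG with a known eigenvalue as a benchmark for preconditioned eigensolvers. Convergence estimates that are insensitive to the gaps inside a cluster are given in [17], and the dependence of single-vector Krylov methods on those gaps is studied in [13]. All these results concern particular methods.

Lower bounds for linear systems are classical for deterministic algorithms [14], and have recently been proved for randomized ones [5, 4]. For eigenproblems, Simchowitz, El Alaoui and Recht [20] showed that $p$ leading eigenvectors of a matrix of order $n$ require a number of products of order at least $p\log n$ when no starting block is given. Braverman, Hazan, Simchowitz and Woodworth [3] showed that an extreme eigenvalue to accuracy of order $n^{-2}$ requires a number of products of order $n$. We use their observation that the unexplored part of a Wishart matrix is again a Wishart matrix.

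Section 2 defines the problems. Section 3 proves the upper bounds. Its algorithms are assembled from known parts: the Jacobi–Davidson correction equation [21, 16], its block form [18, 2], tuning [7, 19] and deflation [15]. Section 4 proves the lower bounds and the main result, Theorem 4.7. Section 5 discusses its consequences and its scope.

The main difference from the earlier lower bounds is that the size of the cluster multiplies the number of digits, even when one eigenvalue is wanted and a starting block is supplied. To our knowledge, this fact, the constant in (1.2) and the square root law are new.

## 2. The cost of an inner-outer method

Fix an integer $p\ge1$ and numbers $1<a<b$ and $1<\kappa\le\nu$. Let $A,P\in\mathbb C^{n\times n}$ be Hermitian positive definite, where $n>p$ is arbitrary. We assume that the eigenvalues of $A$ satisfy

$$1\le\lambda_1\le\dots\le\lambda_p\le a<b\le\lambda_{p+1}\le\dots\le\lambda_n. \tag{2.1}$$

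Let $\mathcal V$ be the invariant subspace belonging to $\lambda_1,\dots,\lambda_p$, and let $\mathcal P$ be the orthogonal projector onto it. The preconditioner is assumed to satisfy

$$\nu^{-1}P\le A\le\nu P, \tag{2.2}$$

$$v^*Pv\le v^*(A-\lambda_jI)v\le\kappa\,v^*Pv\qquad(v\perp\mathcal V,\ 1\le j\le p). \tag{2.3}$$

For example, if $P_0\le A\le\kappa_0P_0$, then $P=(1-a/b)P_0$ has these properties with $\kappa=\nu=\kappa_0b/(b-a)$.

We write $\|\cdot\|$ for the Euclidean and spectral norms. For $X\in\mathbb C^{n\times p}$ with orthonormal columns, put $\operatorname{err}(X)=\|A^{1/2}(I-\mathcal P)X\|$. The starting block $X_0$ has orthonormal columns and satisfies

$$\operatorname{err}(X_0)\le1/2. \tag{2.4}$$

A triple $(A,P,X_0)$ satisfying (2.1)–(2.4) is called *admissible*.

An *algorithm* receives $P$, $X_0$, $\varepsilon$ and the fixed parameters. It learns about $A$ only through products $v\mapsto Av$. The vectors $v$ and the output may be arbitrary measurable functions of the input, the earlier answers and a random seed. Arithmetic is exact, and only the products with $A$ are counted. We consider four tasks.

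- **One eigenvalue** ($q=0$). Return a real $\hat\theta$ within $\varepsilon$ of one of $\lambda_1,\dots,\lambda_p$.
- **$q$ eigenpairs** ($1\le q\le p$). Return $\hat X\in\mathbb C^{n\times q}$ with orthonormal columns and a Hermitian $\hat\Theta$ with $\|\hat\Theta\|\le(a+b)/2$, such that $\|A^{-1/2}(A\hat X-\hat X\hat\Theta)\|\le\varepsilon$.
- **Projection.** Given also a unit vector $z$, return $\hat x$ with $\|\hat x-\mathcal Pz\|\le\varepsilon$.
- **One vector.** Return a unit vector $\hat x$ with $\|(I-\mathcal P)\hat x\|\le\varepsilon$.

Let $N_q$, $N_{\rm proj}$ and $N_{\rm vec}$ be the least $T$ for which some algorithm using at most $T$ products performs the task with probability at least $2/3$ on every admissible input.

### 2.1. Notation and preliminaries

The symbols $C$, $c$, $O(\cdot)$ and $o(\cdot)$ may depend on the fixed parameters, but not on $n$ or on the input. We write $\mathcal R(X)$ for the range of $X$.

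Recall that $k$ steps of PCG from a zero initial guess use $k$ products. They reduce the energy norm of the error by the factor $2\big((\sqrt{\kappa'}-1)/(\sqrt{\kappa'}+1)\big)^k$ or better, where $\kappa'$ is the condition number of the preconditioned matrix.

**PROPOSITION 2.1.** *Let $X$ have orthonormal columns and $\operatorname{err}(X)\le\delta$, with $\delta$ sufficiently small. Suppose that $\Theta=X^*AX$ is diagonal with entries $\theta_1\le\dots\le\theta_p$. Put $R=AX-X\Theta$ and $Q=I-XX^*$.*

1) *We have $|\theta_j-\lambda_j|\le C\delta^2$ and $\|A^{-1/2}R\|\le C\delta$.*

2) *If $X^*v=0$ and the real number $\sigma$ is within $\delta$ of $[\lambda_1,\lambda_p]$, then*
$$(1-C\delta)\,v^*Pv\le v^*(A-\sigma I)v\le(\kappa+C\delta)\,v^*Pv .$$

3) *We have $\mathcal V=\mathcal R(X+Y_*)$, where $X^*Y_*=0$, $\|A^{1/2}Y_*\|\le C\delta$ and*
$$QAY_*-Y_*\Theta=-R+Y_*R^*Y_*. \tag{2.5}$$

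*Proof.* Let $V$ be an orthonormal basis of $\mathcal V$ with $AV=V\Lambda$. Write $X=V\Gamma+E$, where $E=(I-\mathcal P)X$. Since $\Gamma^*\Gamma=I-E^*E$, the matrix $\Gamma$ is within $\delta^2$ of a unitary matrix.

1) We have $\Theta=\Gamma^*\Lambda\Gamma+E^*AE$. Weyl's inequality gives the first bound. Also $\Lambda\Gamma-\Gamma\Theta=O(\delta^2)$, and the second bound follows from $R=V(\Lambda\Gamma-\Gamma\Theta)+AE-E\Theta$.

2) Since $\|\mathcal P-XX^*\|=\|E\|\le\delta$, we have $\|A^{1/2}\mathcal Pv\|\le\sqrt a\,\delta\|v\|$. Replace $v$ by $(I-\mathcal P)v$, and $\sigma$ by the nearest point of $[\lambda_1,\lambda_p]$. By (2.2), both quadratic forms change by at most $C\delta\,v^*Pv$. Now apply (2.3), which extends to this interval by convexity.

3) Take $Y_*=V\Gamma^{-*}-X=V(\Gamma^{-*}-\Gamma)-E$. Invariance of $\mathcal V$ gives $A(X+Y_*)=(X+Y_*)(\Theta+R^*Y_*)$. Multiplication by $Q$ gives (2.5). □

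## 3. Upper bounds

The basic iteration is a block Jacobi–Davidson method without subspace expansion.

**ALGORITHM 1 (Block correction).** *Given $X$ and an integer $k$, repeat:*

1. *Compute $AX$, and rotate $X$ so that $\Theta=X^*AX$ is diagonal and nondecreasing. Set $R=AX-X\Theta=(r_1,\dots,r_p)$ and $Q=I-XX^*$.*
2. *For $j=1,\dots,p$, apply $k$ steps of PCG with preconditioner $QPQ$ to*
$$Q(A-\theta_jI)y_j=-r_j,\qquad X^*y_j=0. \tag{3.1}$$
3. *Replace $X$ by an orthonormal basis of $\mathcal R(X+Y)$, where $Y=(y_1,\dots,y_p)$.*

On the orthogonal complement of $X$, the inverse of $QPQ$ is $P^{-1}-P^{-1}X(X^*P^{-1}X)^{-1}X^*P^{-1}$. Hence only solves with $P$ are required.

**PROPOSITION 3.1.** *As $\delta\to0$, a block with $\operatorname{err}(X)\le\delta$ can be computed with at most $(p+o(1))\log(1/\delta)/\log(1/\rho)$ products.*

*Proof.* By (2.4), an orthonormal basis of $\mathcal R(A^{-s}X_0)$ has error at most $(a/b)^s$. For fixed $s$, (2.2) shows that PCG computes $A^{-s}X_0$ to any fixed accuracy in the energy norm with a bounded number of products. Any fixed error can therefore be reached at bounded cost.

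Consider a sweep of Algorithm 1 starting from a small error $\delta'$. Let $Y^\circ$ contain the exact solutions of (3.1). Subtracting (2.5) and using Proposition 2.1, we obtain $\|A^{1/2}(Y^\circ-Y_*)\|\le C\delta'^3$. The PCG bound gives

$$\|A^{1/2}(Y-Y^\circ)\|\le C(\rho+C\delta')^k\delta'.$$

Since $(X+Y)^*(X+Y)\ge I$ and $(I-\mathcal P)(X+Y_*)=0$, the new error is at most $\|A^{1/2}(Y-Y_*)\|$. Once $\delta'$ is below a threshold depending on $k$, each sweep therefore multiplies the error by at most $C_1\rho^k$, with $C_1$ independent of $k$. For large $k$ the total cost is at most

$$O_k(1)+\frac{p(k+1)\log(1/\delta)}{k\log(1/\rho)-\log C_1}.$$

Since $k$ can be taken arbitrarily large, the result follows. □

**COROLLARY 3.2.** *We have $N_{\rm proj}\le(p+o(1))U$, and $N_q\le((p+q)/2+o(1))U$ for $0\le q\le p$.*

*Proof.* For the projection, take $\delta=\varepsilon$ and return $XX^*z$.

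For the other tasks take $\delta=(\varepsilon/L)^{1/2}$, at cost $(p/2+o(1))U$. All $p$ Ritz values then have error $O(\varepsilon/L)$, which settles the case $q=0$.

If $q\ge1$, solve (3.1) once more for $j\le q$ only, reducing the energy error by the factor $\delta$. This costs $(q/2+o(1))U$. With $x_j$ the columns of $X$, and $e_j=y_j-y_j^\circ$, we have

$$(A-\theta_jI)(x_j+y_j)=XR^*y_j^\circ+(A-\theta_jI)e_j .$$

The right-hand side is $O(\delta^2)$ after multiplication by $A^{-1/2}$. The Gram matrix of the vectors $x_j+y_j$ is $I+O(\delta^2)$. Multiplying by its inverse square root gives $\hat X$ with residual $O(\delta^2)$ for $\hat\Theta=\operatorname{diag}(\theta_1,\dots,\theta_q)$. This is at most $\varepsilon$ when $\varepsilon$ is small. □

The computed values approximate the $q$ smallest eigenvalues. The lower bound will allow the algorithm to choose any $q$ members of the cluster.

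### 3.1. One vector and the tuned preconditioner

If only one vector of $\mathcal V$ is wanted, it pays to stop the block iteration much earlier. The block is then used to tune the preconditioner for a shift close to $\lambda_1$.

**ALGORITHM 2 (Inverse iteration with a frozen tuned preconditioner).** *Let $m=\lfloor\sqrt p\rfloor$, $\delta=\varepsilon^{1/(2m+1)}/L$ and $g=L\delta^2$.*

1. *Compute a Ritz basis $X$ with $\operatorname{err}(X)\le\delta$, and let $z_0$ be its first column.*
2. *Set $\sigma=\theta_1-g$ and $\mathbf P=X(\Theta-\sigma I)X^*+QPQ$.*
3. *For $j=1,\dots,m$, solve $(A-\sigma I)z_j=gz_{j-1}$ by PCG with preconditioner $\mathbf P$, reducing the energy error by the factor $g^j$.*
4. *Return $z_m/\|z_m\|$.*

**THEOREM 3.3.** *For small $\varepsilon$, Algorithm 2 returns a unit vector within $\varepsilon$ of $\mathcal V$. It uses at most $(\sqrt p+o(1))U$ products.*

*Proof.* By Proposition 2.1, $A-\sigma I\ge(g/2)I$, and $\sigma$ is within $\delta$ of $\lambda_1$. Let $z=Xu+v$ with $X^*v=0$. Then

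$$z^*(A-\sigma I)z=u^*(\Theta-\sigma I)u+2\operatorname{Re}(v^*Ru)+v^*(A-\sigma I)v .$$

Since $\Theta-\sigma I\ge gI$, the modulus of the middle term is at most $C\delta g^{-1/2}z^*\mathbf Pz=CL^{-1/2}z^*\mathbf Pz$. Hence the eigenvalues of $\mathbf P^{-1}(A-\sigma I)$ lie in $[1-o(1),\kappa+o(1)]$.

Write $z_j=g(A-\sigma I)^{-1}z_{j-1}+e_j$. Step 3 gives

$$\|(A-\sigma I)^{1/2}e_j\|\le\sqrt2\,g^{j+1/2}\|z_{j-1}\|.$$

By induction $\|z_j\|\le3^j$ and $\|e_j\|=O(g^j)$. Moreover

$$\|(I-\mathcal P)z_j\|\le Cg\|(I-\mathcal P)z_{j-1}\|+Cg^{j+1/2}.$$

Since $\|(I-\mathcal P)z_0\|\le g^{1/2}$, it follows that $\|(I-\mathcal P)z_m\|\le Cg^{m+1/2}=o(\varepsilon)$. Jensen's inequality gives

$$g^mz_0^*(A-\sigma I)^{-m}z_0\ge g^m(\theta_1-\sigma)^{-m}=1.$$

Thus $\|z_m\|\ge1-o(1)$, and the output has the required accuracy.

Step 1 costs $(p/(2m+1)+o(1))U$, and the $j$th solve costs $(2j/(2m+1)+o(1))U$. Finally

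$$\frac{p+m(m+1)}{2m+1}\le\sqrt p,$$

because $(\sqrt p-m)(\sqrt p-m-1)\le0$. □

## 4. Lower bounds

We construct matrices whose cluster is narrow, and whose structure inside the cluster appears only after a cancellation in a Schur complement. A small matrix $W_t$ will measure what is unknown about this Schur complement after $t$ products. One product lowers $\det W_t$ by at most a fixed factor, whereas each task requires several eigenvalues of $W_t$ to be very small.

### 4.1. A random family of problems

Fix $0<\rho_0<\rho$, $0<\beta<1$, $\gamma>0$ and an integer $\ell\ge1$. They will be specified in the proof of Theorem 4.7, and constants may now depend on them. We write $x\lesssim y$ if $x\le L^Cy$ for all small $\varepsilon$.

Since $((1+\rho_0)/(1-\rho_0))^2<\kappa$, we can choose $c_-$, $c_+$ and $\chi$ such that

$$0<c_-<(1-\rho_0)^2,\qquad c_+>(1+\rho_0)^2,\qquad\chi>1,\qquad\chi c_+/c_-<\kappa .$$

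Choose $b<\mu_1<\dots<\mu_p$ with $(1-a/\mu_1)\sqrt\chi>1$. Put $\lambda=(1+a)/2$, $r=p+p\ell$ and

$$D=\operatorname{diag}(\lambda I_p,\mu_1I_\ell,\dots,\mu_pI_\ell)\in\mathbb C^{r\times r}.$$

The parameters that vary with $\varepsilon$ are

$$w=\varepsilon^\beta,\qquad d=\lceil L^6\rceil,\qquad M=\lceil d/\rho_0^2\rceil .$$

Let $B=\Omega\Omega^*/M$, where $\Omega\in\mathbb C^{d\times M}$ has independent standard complex Gaussian entries. Independently, let $G$ be an $r\times r$ Hermitian matrix with density $\phi(G)\propto\exp(-\|G\|_F^2/2)$. Its leading $p\times p$ block is denoted by $G_{11}$. Let $J$ consist of the first $r$ columns of $I_d$. Define

$$S=D+wG,\qquad K=S+L^{-2}J^*B^{-1}J, \tag{4.1}$$

$$A=\begin{pmatrix}K&(\varepsilon L)^{-1}J^*\\(\varepsilon L)^{-1}J&\varepsilon^{-2}B\end{pmatrix},\qquad P=\frac1\chi\begin{pmatrix}D&0\\0&c_-\varepsilon^{-2}I\end{pmatrix}. \tag{4.2}$$

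The block $X_0$ consists of the first $p$ coordinate vectors. In the projection task, $z$ is the first coordinate vector.

Let $\mathcal P_S$ be the spectral projector of $S$ for its eigenvalues below $b$, and let $\Pi_0=I_p\oplus0\in\mathbb C^{r\times r}$. The extreme eigenvalues of $B$ tend in probability to $(1\pm\rho_0)^2$ (see [1]). Hence, with probability $1-o(1)$,

$$c_-I\le B\le c_+I,\qquad\|G\|\le L. \tag{4.3}$$

**LEMMA 4.1.** *If (4.3) holds and $\varepsilon$ is small, then $(A,P,X_0)$ is admissible and $P\le A\le\kappa P$. Moreover,*

$$A^{-1}=(S^{-1}\oplus0)+O(\varepsilon),\qquad\mathcal P=(\mathcal P_S\oplus0)+O(\varepsilon), \tag{4.4}$$

$$\|\mathcal P_S-\Pi_0\|\lesssim w,\qquad\|w^{-1}(S-\lambda I)\mathcal P_S-(G_{11}\oplus0)\|\lesssim w. \tag{4.5}$$

*Proof.* The Schur complement of $\varepsilon^{-2}B$ in $A$ is $S$. Block inversion gives the first formula in (4.4). The second formula, and the first bound in (4.5), are standard perturbation bounds for a spectral projector with a fixed gap. The second bound in (4.5) follows from

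$$(S-\lambda I)\mathcal P_S=(\mathcal P_S-\Pi_0)(D-\lambda I)(\mathcal P_S-\Pi_0)+w\,\mathcal P_SG\mathcal P_S .$$

By (4.4), $\lambda_j=\lambda+o(1)$ for $j\le p$, and $\lambda_{p+1}=\mu_1+o(1)$. This proves (2.1).

Next, $P^{-1/2}AP^{-1/2}=\chi\,(I\oplus B/c_-)+o(1)$. Hence $\sqrt\chi\,P\le A\le\kappa P$, which gives (2.2) and the upper bound in (2.3). For $v\perp\mathcal V$ and $j\le p$,

$$v^*(A-\lambda_jI)v\ge(1-a/\lambda_{p+1})\,v^*Av\ge v^*Pv.$$

Finally, $X_0^*AX_0$ and $X_0^*\mathcal PA\mathcal PX_0$ both tend to $\lambda I$. The norm of their difference is $\operatorname{err}(X_0)^2$, so (2.4) holds. □

Suppose now that, along a sequence $\varepsilon\to0$, one of the tasks can be performed with

$$T\le\gamma L/\log(1/\rho_0) \tag{4.6}$$

products. By fixing the seed we obtain a deterministic algorithm that succeeds on (4.2) with probability at least $2/3-o(1)$.

We give this algorithm the matrix $K$ free of charge. A product with $A$ then requires one product with $B$. After orthogonalization and padding, we may assume that $B$ is applied to exactly $T$ orthonormal vectors $v_1,\dots,v_T$. The data at time $t$ are

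$$\mathcal D_t=(K,v_1,Bv_1,\dots,v_t,Bv_t).$$

From now on we keep only the first $r$ rows of $\hat X$, $\hat x$ and $z$. We say that the output *fits* $S$ if the appropriate condition below holds.

- *One eigenvalue:* $\hat\theta$ is within $C_0\varepsilon$ of an eigenvalue of $S$ below $b$.
- *$q$ eigenpairs:* $\|S\hat X-\hat X\hat\Theta\|\le C_0\varepsilon$, $\sigma_{\min}(\hat X)\ge1/2$, and the smallest eigenvalue $\hat\theta$ of $\hat\Theta$ satisfies the preceding condition.
- *One vector:* $\|(I-\mathcal P_S)\hat x\|\le C_0\varepsilon$ and $1/2\le\|\hat x\|\le2$.
- *Projection:* the preceding condition holds, and $\|\hat x-\mathcal P_Sz\|\le C_0\varepsilon$.

For a suitable constant $C_0$, (4.3) and success imply that the output fits $S$. This follows from (4.4). For eigenpairs, one applies (4.4) to the inequality $\|\hat X-A^{-1}\hat X\hat\Theta\|\le\varepsilon$ satisfied by the full output.

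The output therefore fits $S$ with probability at least $2/3-o(1)$. This event depends only on $\mathcal D_T$ and $G$.

### 4.2. What the products reveal

We use the following standard facts about complex Wishart matrices [10]. Let $B'=\Omega'\Omega'^*/M$, with $\Omega'$ a standard complex Gaussian matrix of size $d'\times M'$ and $M'\ge d'$. Its density is proportional to $(\det B')^{M'-d'}e^{-M\operatorname{tr}B'}$. In any fixed orthonormal basis,

$$B'=\begin{pmatrix}\alpha&\alpha f^*\\\alpha f&B''+\alpha ff^*\end{pmatrix},\qquad f=\frac{\xi}{\sqrt{M\alpha}}. \tag{4.7}$$

Here $M\alpha$ has the Gamma distribution of shape $M'$, the vector $\xi$ is standard Gaussian, and $B''$ is Wishart with parameters $(d'-1,M'-1)$. These three quantities are independent.

Set $B_0=B$, $Z_0=J$ and $\Sigma_0=0$. The matrix $B_t$ will act on the orthogonal complement of $v_1,\dots,v_t$. Write it as in (4.7), with $v=v_{t+1}$ as first basis vector, and put

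$$B_{t+1}=B'',\qquad Z_{t+1}=(I-vv^*)Z_t-fv^*Z_t,\qquad\Sigma_{t+1}=\Sigma_t+\alpha^{-1}Z_t^*vv^*Z_t .$$

Thus $B_t$ is a Schur complement of $B$. Given $\mathcal D_t$, the vectors $Bv$ and $B_tv$ determine each other. Hence $Z_t$, $\Sigma_t$ and

$$W_t=Z_t^*Z_t\in\mathbb C^{r\times r}$$

are functions of $\mathcal D_t$. Note that $W_0=I$. Let $s_1\le\dots\le s_r$ be the eigenvalues of $W_T^{1/2}$.

**LEMMA 4.2.** *The matrices $W_t$ are almost surely nonsingular. There is an event $\mathcal G$ of probability $1-o(1)$ on which (4.3) holds and*

$$W_{t+1}\ge\tfrac12\rho_0^2W_t,\qquad W_T\le2W_t\qquad(0\le t<T), \tag{4.8}$$

$$s_1s_2\cdots s_j\ge c\,\varepsilon^\gamma\qquad(1\le j\le r). \tag{4.9}$$

*Proof.* The matrix $K$ is correlated with $B$, so we first treat it as a parameter. Let $\mathbb P_0$ be the Wishart law. The joint law of $(B,K)$ is

$$w^{-r^2}\phi\big(w^{-1}(K-D-L^{-2}J^*B^{-1}J)\big)\,\mathbb P_0(dB)\,dK. \tag{4.10}$$

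Fix $K$ and work under $\mathbb P_0$. By (4.7) and induction, conditionally on $\mathcal D_t$ the matrix $B_t$ is Wishart with parameters $(d-t,M-t)$, as in [3].

Put $Z'=(I-vv^*)Z_t$, and let $f'$ be the projection of $f$ onto $\mathcal R(Z')$, a space of dimension at most $r$. Almost surely $f\ne f'$, so $Z_{t+1}$ has full column rank if $Z_t$ has. The usual tail bounds for Gamma variables show that

$$\big|\|f\|^2-\rho_0^2\big|\le L^{-2},\qquad\|f'\|\le L^{-2} \tag{4.11}$$

except with probability $\exp(-cd/L^4)\le\exp(-cL^2)$.

Now return to the law (4.10). Under (4.3), $K$ lies in a fixed bounded set. The probability that (4.3) holds and (4.11) fails at some step is therefore at most $Cw^{-r^2}T\exp(-cL^2)=o(1)$. Let $\mathcal G$ be the event that (4.3) holds and that (4.11) holds at every step.

On $\mathcal G$, expanding $Z_{t+1}^*Z_{t+1}$ gives

$$W_t^{-1/2}W_{t+1}W_t^{-1/2}=I-(1-\rho_0^2)uu^*+O(L^{-2}),\qquad u=W_t^{-1/2}Z_t^*v .$$

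Here $\|u\|\le1$. Since $T=O(L)$, we obtain (4.8) and $\det W_T\ge\rho_0^{2T}/2$. By (4.6), $\rho_0^T\ge\varepsilon^\gamma$. Since every $s_i$ is at most $\sqrt2$, (4.9) follows. □

The next lemma identifies changes of $G$ that the algorithm cannot detect. Let $t\le T$ be a stopping time for the data. A Hermitian matrix $\Delta$ that is a function of $\mathcal D_t$ is called *hidden at time $t$* if

$$w\,\|W_t^{-1/2}\Delta W_t^{-1/2}\|\le L^{-9}.$$

**LEMMA 4.3.** *If $\Delta$ is hidden at time $t$, then, uniformly over $\Delta$ and measurable $\Phi\ge0$,*

$$\mathbb E\Big[1_{\mathcal G}\,\Phi(\mathcal D_t,G+\Delta)\frac{\phi(G+\Delta)}{\phi(G)}\Big]\le(1+o(1))\,\mathbb E\,\Phi(\mathcal D_t,G). \tag{4.12}$$

*If $\Delta$ is hidden at time $T$ and $\|\Delta\|\le L^{-9}$, then the output fits both $S$ and $S+w\Delta$ with probability at least $1/3-o(1)$.*

*Proof.* Repeated block inversion of (4.7) gives

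$$J^*B^{-1}J=\Sigma_t+Z_t^*B_t^{-1}Z_t=\Sigma_t+W_t^{1/2}\,\Xi\,W_t^{1/2}.$$

Here $\Xi$ is the compression of $B_t^{-1}$ to the orthonormal columns of $Z_tW_t^{-1/2}$. It is also a compression of $B^{-1}$, so on $\mathcal G$ its eigenvalues lie in $[1/c_+,1/c_-]$.

Fix $K$ and work under $\mathbb P_0$. The matrix $\Xi^{-1}$ is a Schur complement of $B_t$. Conditionally on $\mathcal D_t$, it is therefore Wishart with parameters $(r,M-d+r)$. For a stopping time, this follows by considering each value of $t$ separately. Inversion has Jacobian $(\det\Xi)^{-2r}$, so $\Xi$ has density

$$\psi(\Xi)\propto(\det\Xi)^{-(M-d+2r)}\exp(-M\operatorname{tr}\Xi^{-1}).$$

By (4.1), for given data $\Xi$ is an invertible affine function of $G$:

$$\Xi(G)=W_t^{-1/2}\big(L^2(K-D-wG)-\Sigma_t\big)W_t^{-1/2}.$$

Hence, under the true law (4.10), the conditional density of $G$ given $\mathcal D_t$ is proportional to $\phi(G)\psi(\Xi(G))$.

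Near the matrices with spectrum in $[1/c_+,1/c_-]$, the function $\log\psi$ has Lipschitz constant $O(M)=O(L^6)$. Also $\|\Xi(G+\Delta)-\Xi(G)\|\le L^{-7}$. Thus $\psi(\Xi(G))\le(1+o(1))\psi(\Xi(G+\Delta))$ whenever $\Xi(G)$ has spectrum in that interval. The substitution $G+\Delta\mapsto G$ now gives (4.12).

For the last statement, let $\Phi$ indicate that the output does not fit $D+wG$. On $\mathcal G$ we have $\phi(G+\Delta)/\phi(G)=1+o(1)$. So the output fails to fit $S+w\Delta$ with probability at most $1/3+o(1)$, and the same bound holds for $S$. □

We need three elementary facts about a partly known Hermitian matrix.

**LEMMA 4.4.** *Let $\mathcal Y\subset\mathbb C^p$ have dimension $k<p$. Consider the affine space of Hermitian matrices $H$ with a given restriction $H|_{\mathcal Y}$, and assume that $\mathcal Y$ contains no eigenvector of these matrices. Fix a unit vector $y\perp\mathcal Y$, a real number $\tau$ and a vector $x\ne0$. Then, for almost every $H$ in this space:*

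1) *if $k+1<p$, the space $\mathcal Y+\mathbb Cy$ contains no eigenvector of $H$;*

2) *$\tau$ is not an eigenvalue of $H$;*

3) *the Krylov space generated by $H$ and $x$ has dimension at least $p-k$.*

*Proof.* 1) In an orthonormal basis adapted to $\mathcal Y$ and $y$, the first $k+1$ columns of $H$ are

$$\begin{pmatrix}H_0&h\\h^*&\eta\\H_1&u\end{pmatrix},$$

where $\eta\in\mathbb R$ and $u\in\mathbb C^{p-k-1}$ are free. An eigenvector in $\mathcal Y+\mathbb Cy$ can be scaled to $(v,1,0)$. If $\theta$ is its eigenvalue, then

$$(H_0-\theta I)v=-h,\qquad h^*v+\eta=\theta,\qquad u=-H_1v.$$

If $\theta$ is an eigenvalue of $H_0$, these equations force $\eta=\theta+h^*(H_0-\theta I)^\dagger h$. This excludes finitely many values of $\eta$. For any other $\eta$ there are at most $k+1$ possible values of $\theta$, and each determines $v$ and $u$. The exceptional pairs $(\eta,u)$ therefore form a null set.

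2) Let $\Pi$ be the projector onto $\mathcal Y^\perp$. If $(H+\mathrm i\Pi-\tau I)v=0$, then multiplying by $v^*$ and taking imaginary parts gives $\Pi v=0$. Thus $v\in\mathcal Y$ and $Hv=\tau v$, so $v=0$. The polynomial $s\mapsto\det(H+s\Pi-\tau I)$ is therefore nonzero for every $H$. Apply Fubini's theorem.

3) Enlarge $\mathcal Y$ repeatedly by the first vector $H^jx$ that it does not contain. This vector is determined by $x$ and by the restriction of $H$ to the current space. By 1) and Fubini's theorem, for almost every $H$ no space of dimension less than $p$ obtained in this way contains an eigenvector. If the Krylov space had dimension less than $p-k$, one such space would contain it, and hence would contain an eigenvector. □

We now show that little is known about $G_{11}$ until many of the $s_j$ have fallen to about $\sqrt w$.

**LEMMA 4.5.** *There is an integer $k\in\{0,\dots,p\}$, a function of $\mathcal D_T$, such that $s_k\lesssim\sqrt w$ on $\mathcal G$ whenever $k\ge1$, and such that the following holds. If $\tau\in\mathbb R$ and the unit vector $x\in\mathbb C^p$ are functions of $\mathcal D_T$, and $1\le m\le p$, then*

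$$\mathbb P\big(k<p,\ \operatorname{dist}(\tau,\operatorname{spec}G_{11})\le1/L\big)\to0, \tag{4.13}$$

$$\mathbb P\big(k\le p-m,\ \sigma_{\min}(x,G_{11}x,\dots,G_{11}^{m-1}x)\le1/L\big)\to0. \tag{4.14}$$

*Proof.* Put $\vartheta^2=wL^{10}$. We construct orthonormal vectors $y_1,y_2,\dots$ in $\mathcal R(\Pi_0)=\mathbb C^p$, and write $\Pi_j=\Pi_0-\sum_{i\le j}y_iy_i^*$.

At each time $t=1,\dots,T$, repeat the following step as long as possible. If $j$ vectors have been constructed and a unit vector $u\in\mathbb C^r$ satisfies

$$u^*W_tu<\vartheta^2,\qquad\|\Pi_ju\|>1/L,$$

set $y_{j+1}=\Pi_ju/\|\Pi_ju\|$. For measurability, take the first such $u$ in a fixed dense sequence. Let $k$ be the final number of vectors, and set $y_j=0$ for $k<j\le p$.

Each selected $u$ is at distance more than $1/L$ from the span of the earlier ones, because $\Pi_j$ annihilates them. On $\mathcal G$, each satisfies $u^*W_Tu\le2\vartheta^2$. The minimax principle gives $s_k\lesssim\sqrt w$.

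*Hidden directions.* Let $(t,\Pi)$ be either $(T,\Pi_p)$ or $(t_j,\Pi_{j-1})$. Here $t_j$ is the time at which $y_j$ is constructed, and $t_j=T$ if $j>k$. By the stopping rule of the construction and (4.8), on $\mathcal G$ we have

$$\Pi\le L^{-2}I+N,\qquad N=2W_t/(\rho_0\vartheta)^2. \tag{4.15}$$

Put $E=N(L^{-2}I+N)^{-1}\Pi$ when (4.15) holds, and $E=0$ otherwise. Inequality (4.15) says that $\|(L^{-2}I+N)^{-1/2}\Pi\|\le1$. It follows that

$$\|E-\Pi\|\le1/L,\qquad\|N^{-1/2}E\|\le1 .$$

For every fixed Hermitian $H$ and small $\varepsilon$, the matrix $EHE^*$ is therefore hidden at time $t$. It differs from $\Pi H\Pi$ by $o(1)$ in probability.

*Passage to the limit.* The laws of $(G,y_1,\dots,y_p,\tau,x)$ are tight if $\tau$ is regarded as a point of $[-\infty,\infty]$. Consider any subsequential weak limit. Let $\omega=(y_1,\dots,y_j)$ for the pair $(t_j,\Pi_{j-1})$, and $\omega=(y_1,\dots,y_p,\tau,x)$ for the pair $(T,\Pi_p)$. In both cases $\omega$ is a function of $\mathcal D_t$, and $\Pi$ is a continuous function of $\omega$. By (4.12), the limit law satisfies

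$$\mathbb E\Big[\Phi(\omega,G+\Pi H\Pi)\frac{\phi(G+\Pi H\Pi)}{\phi(G)}\Big]\le\mathbb E\,\Phi(\omega,G) \tag{4.16}$$

for all continuous $\Phi\ge0$ of compact support. This is an inequality between Radon measures, so it holds for all Borel $\Phi\ge0$.

Let $\mathcal B$ be a Borel set such that, for every $(\omega,G)$, the set of $H$ with $(\omega,G-\Pi H\Pi)\in\mathcal B$ has Lebesgue measure zero. Apply (4.16) to $\Phi(\omega,G)=1_{\mathcal B}(\omega,G-\Pi H\Pi)$. By Fubini's theorem the right-hand side vanishes for almost every $H$. Since $\phi>0$, the set $\mathcal B$ has probability zero.

We use this first with the pairs $(t_j,\Pi_{j-1})$ for $j=1,\dots,p-1$, together with part 1) of Lemma 4.4. By induction, almost surely on $\{k<p\}$ the span of $y_1,\dots,y_k$ contains no eigenvector of $G_{11}$.

We then use it with $(T,\Pi_p)$ and parts 2) and 3). Almost surely on $\{k<p\}$, the number $\tau$ is not an eigenvalue of $G_{11}$, and the Krylov space of $x$ has dimension at least $p-k$.

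Finally, replace $1/L$ in (4.13) and (4.14) by a fixed $\eta>0$. The resulting events are closed, and their probabilities under the limit law tend to zero with $\eta$. Since the subsequential limit was arbitrary, the portmanteau theorem gives (4.13) and (4.14). □

The last lemma shows that a vector cannot be placed in the invariant subspace unless its whole Krylov sequence is resolved. Minima of a matrix and a number are taken eigenvalue by eigenvalue.

**LEMMA 4.6.** *Consider the task of one vector or of projection, and assume that $\ell>2\gamma/\beta$. Put $F=\min(W_T^{1/2},\sqrt w)$ and $v=\mathcal P_S\hat x$. With probability at least $1/3-o(1)$, the event $\mathcal G$ occurs, the output fits $S$, and*

$$\|F(S-\lambda I)^jv\|\lesssim\varepsilon/\sqrt w\qquad(0\le j<p). \tag{4.17}$$

*Proof.* Let $\xi$ be uniform on the unit sphere of $\mathbb C^r$ and independent of everything else. Put $h=F\xi$ and $S'=S+L^{-9}hh^*$. For each $\xi$, the matrix $(S'-S)/w$ is hidden at time $T$ and has norm at most $L^{-9}$. By Lemma 4.3, with probability at least $1/3-o(1)$ the event $\mathcal G$ occurs and the output fits both $S$ and $S'$. We work on this event. Then

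$$\|(I-\mathcal P_{S'})v\|\le2C_0\varepsilon. \tag{4.18}$$

By (4.9), fewer than $\ell$ of the $s_j$ are below $\sqrt w$. Each eigenspace of $D$ belonging to some $\mu_i$ therefore contains a unit vector $u_i$ with $Fu_i=\sqrt w\,u_i$. Outside an event of probability $o(1)$, we have $|u_i^*h|\ge\sqrt w/L$ for all $i$.

Now $\|S'-D\|\lesssim w$ and $\|h\|\le\sqrt w$. Hence $S'$ has a unit eigenvector $u_i'$, with eigenvalue $\mu_i'=\mu_i+o(1)$, such that $\sqrt w\lesssim|u_i'^*h|$.

Let $S_1$ be the restriction of $S$ to $\mathcal R(\mathcal P_S)$, and put $\varphi(\mu)=h^*(\mu I-S_1)^{-1}v$. Since $u_i'^*(\mu_i'I-S)=u_i'^*(S'-S)$, we have

$$u_i'^*v=u_i'^*(S'-S)(\mu_i'I-S_1)^{-1}v=L^{-9}(u_i'^*h)\,\varphi(\mu_i').$$

With (4.18), this gives $|\varphi(\mu_i')|\lesssim\varepsilon/\sqrt w$ for $i=1,\dots,p$.

The function $\varphi(\mu)\det(\mu I-S_1)$ is a polynomial of degree less than $p$, and the points $\mu_i'$ are bounded and uniformly separated. Lagrange interpolation gives $|\varphi(\mu)|\lesssim\varepsilon/\sqrt w$ on the circle $|\mu-\lambda|=1$. Cauchy's formula then yields

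$$|\xi^*F(S-\lambda I)^jv|=\Big|\frac1{2\pi\mathrm i}\oint(\mu-\lambda)^j\varphi(\mu)\,d\mu\Big|\lesssim\varepsilon/\sqrt w .$$

The vectors $F(S-\lambda I)^jv$ do not depend on $\xi$. Outside an event of probability $o(1)$, the left-hand side is therefore at least $\|F(S-\lambda I)^jv\|/L$ for every $j<p$. □

### 4.3. The main result

**THEOREM 4.7.** *Fix $p\ge1$, $1<a<b$ and $1<\kappa\le\nu$, and consider the Hermitian positive definite problems satisfying (2.1)–(2.4). Let $U$ be given by (1.1). Then, as $\varepsilon\to0$,*

$$\frac{N_q}{U}\to\frac{p+q}{2}\quad(0\le q\le p),\qquad\frac{N_{\rm proj}}{U}\to p,$$

*and*

$$\max\Big(\frac{\sqrt p}{4},\ \frac{\sqrt p}{2}-\frac34\Big)\le\liminf\frac{N_{\rm vec}}{U}\le\limsup\frac{N_{\rm vec}}{U}\le\sqrt p .$$

*The upper bounds hold for deterministic algorithms.*

*Proof.* The upper bounds are Corollary 3.2 and Theorem 3.3.

To prove a lower bound $\gamma_*$, suppose that the lower limit in question is smaller than $\gamma_*$. Choosing $\rho_0$ close to $\rho$, we obtain (4.6) along a sequence $\varepsilon\to0$, for some $0<\gamma<\gamma_*$. In each case we choose $\beta$ and $\ell$ so as to contradict (4.9).

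*One eigenvalue.* Here $\gamma<p/2$. Choose $\beta<1$ with $p\beta/2>\gamma$, and take $\ell=1$. Put $\tau=(\hat\theta-\lambda)/w$. If $\mathcal G$ occurs and the output fits $S$, then (4.5) gives

$$\operatorname{dist}(\tau,\operatorname{spec}G_{11})\lesssim\varepsilon/w+w,$$

so this distance is below $1/L$ for small $\varepsilon$. By (4.13), outside an event of probability $o(1)$, a fitting output implies $k=p$, and hence

$$s_p\lesssim\sqrt w. \tag{4.19}$$

Then $s_1\cdots s_p\lesssim\varepsilon^{p\beta/2}$, which contradicts (4.9).

*$q$ eigenpairs.* Here $\gamma<(p+q)/2$. Choose $0<\eta<1/2$ with $(p+q)/2-p\eta>\gamma$. Put $\beta=1-2\eta$, and take $\ell$ so large that $r>q+\gamma/\eta$. The derivation of (4.19) applies unchanged.

On $\mathcal G$, (4.9) shows that more than $q$ of the $s_j$ are at least $\varepsilon^\eta$. We can therefore choose, as a function of the data, a unit vector $u$ with

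$$u^*\hat X=0,\qquad\|W_T^{-1/2}u\|\le\varepsilon^{-\eta}.$$

If no such vector exists, take $u=0$. Put $F=\min(W_T^{1/2},w)$ and $h=F\xi$, where the unit vector $\xi$ is chosen so that $\|h^*\hat X\|=\|F\hat X\|$. Let

$$S'=S+\zeta(uh^*+hu^*),\qquad\zeta=\tfrac12\varepsilon^\eta L^{-9}.$$

The matrix $(S'-S)/w$ is hidden at time $T$ and has norm at most $L^{-9}$. By Lemma 4.3, with probability at least $1/3-o(1)$ the event $\mathcal G$ occurs, (4.19) holds, and the output fits both $S$ and $S'$. Subtracting the two residuals, we obtain

$$\zeta\|F\hat X\|=\|(S'-S)\hat X\|\le2C_0\varepsilon .$$

Thus $F$ has $q$ eigenvalues $\lesssim\varepsilon^{1-\eta}$. For small $\varepsilon$ these are less than $w=\varepsilon^{1-2\eta}$, so $s_q\lesssim\varepsilon^{1-\eta}$. Together with (4.19), this gives

$$s_1\cdots s_p\lesssim\varepsilon^{q(1-\eta)+(p-q)(1/2-\eta)}=\varepsilon^{(p+q)/2-p\eta},$$

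which contradicts (4.9).

*An estimate for the two remaining tasks.* Let $1\le m\le p$, $\beta<1/m$ and $\ell>2\gamma/\beta$. Let $x\in\mathbb C^p$ be the normalization of $\Pi_0\hat x$, or any unit vector if $\Pi_0\hat x=0$. Suppose that the event of Lemma 4.6 occurs and that

$$\sigma_{\min}(x,G_{11}x,\dots,G_{11}^{m-1}x)>1/L. \tag{4.20}$$

With $F$ and $v$ as in that lemma, put $v^{(j)}=w^{-j}(S-\lambda I)^jv$. By (4.5),

$$\big\|v^{(j)}-\|\Pi_0\hat x\|\,(G_{11}^jx\oplus0)\big\|\lesssim w,$$

and $\|\Pi_0\hat x\|\ge1/2-o(1)$. Hence $\sigma_{\min}(v^{(0)},\dots,v^{(m-1)})\ge1/(4L)$ for small $\varepsilon$.

By (4.17), the norm of $F$ on the span of $v^{(0)},\dots,v^{(j-1)}$ is $\lesssim\varepsilon w^{1/2-j}$. For $j\le m$ and small $\varepsilon$ this norm is less than $\sqrt w$, because $m\beta<1$. The minimax principle gives $s_j\lesssim\varepsilon w^{1/2-j}$, and therefore

$$s_1\cdots s_m\lesssim\varepsilon^{m-\beta m^2/2}. \tag{4.21}$$

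*Projection.* Here $\gamma<p$. Take $m=p$, and choose $\beta<1/p$ with $p-\beta p^2/2>\gamma$. On $\mathcal G$, a fitting output has $x$ at distance $\lesssim w$ from the first coordinate vector. The Krylov matrix of $G_{11}$ at that fixed vector is almost surely nonsingular, and its law does not depend on $\varepsilon$. So (4.21) holds with probability at least $1/3-o(1)$, contradicting (4.9).

*One vector.* Let $m\ge1$ be the largest integer with $m^2+m\le p+1$. We prove the lower bound $\gamma_*=m/2$.

Since $\gamma<m/2$, we can choose $\beta<1/m$ with $\beta m^2/2>\gamma$. On $\mathcal G$, Lemma 4.5 gives $s_1\cdots s_k\lesssim\varepsilon^{\beta k/2}$. By (4.9) it follows that

$$k\le m^2-1\le p-m.$$

By (4.14), condition (4.20) then holds with probability $1-o(1)$. Hence (4.21) holds with probability at least $1/3-o(1)$. This contradicts (4.9), because $m-\beta m^2/2>m/2>\gamma$.

Finally, maximality of $m$ gives $p\le m^2+3m$. Thus $m\ge\sqrt p/2$ and $m\ge\sqrt p-3/2$. □

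## 5. Consequences for inner-outer methods

*Block size and subspace expansion.* The order $p\log(1/\varepsilon)$ obtained by tuning in [19] cannot be improved uniformly over the admissible problems, even if a single eigenvalue is wanted. The optimal constant is reached in Corollary 3.2 without expanding the search space. In the worst case and to leading order, a tuned Jacobi–Davidson or shift-invert Arnoldi method therefore cannot do better.

*Single-vector methods.* Exact inverse iteration from one column of $X_0$ comes within $\varepsilon$ of $\mathcal V$ in at most $\lceil L/\log(b/a)\rceil$ steps, for every $p$. Suppose that an inexact method achieves this accuracy in at most $c_0L$ outer steps. By Theorem 4.7, on some admissible problem it uses on average at least

$$\frac{(1-o(1))\sqrt p}{4c_0\log(1/\rho)}$$

products per outer step. Hence no tuning can make both the outer rate and the number of inner iterations independent of the size of the cluster.

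*Scope.* The results are worst-case statements for fixed $p$, and no rate is given for the $o(1)$ terms. The matrices (4.2) depend on $\varepsilon$. They have order $O(L^6)$, condition number of order $\varepsilon^{-2}$, and a cluster of width about $\varepsilon^\beta$. A fixed matrix with well separated eigenvalues may be much cheaper.

The lower bounds carry over to every class of non-Hermitian problems that contains the admissible ones, even if products with $A^*$ are allowed. The upper bounds are proved only in the Hermitian positive definite case. For the task of one vector, the two bounds differ by a factor that tends to $2$ as $p$ grows, and we have not determined the exact constant.
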